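# Learning Bayesian Networks is Doubly Exponential in the Number of Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how few records a dataset can have before learning a Bayesian network from it stops being hard. For $n$ binary variables and $N$ records, a BIC-optimal structure can be found in time $2^{O(2^N)}\mathrm{poly}(n)$. We prove that, under the exponential time hypothesis, time $2^{2^{(1-\epsilon)N}}\mathrm{poly}(n)$ is not enough for any $\epsilon>0$. Polynomial-time learning therefore ends at a sharp threshold of $\log_2\log_2 n$ records, and NP-hardness begins at $\Theta(\log n)$ records. The lower bound also holds for AIC and BDeu, and it holds for BIC and AIC under any bound $k\ge2$ on the number of parents. We further show that large-sample learning is NP-hard for distributions supported on only $(1+o(1))\log_2 n$ points.

## 1 INTRODUCTION

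Chickering, Meek and Heckerman (2003) prove that learning a Bayesian network is NP-hard in the limit of large data. Chickering (1996) proves it NP-hard with one record, and from these two endpoints they conclude that the difficulty does not depend on the amount of data. In neither proof, however, is the hard instance stored in the data. The first stores it in a generative model with hidden variables, and the second in a prior network. With a criterion such as BIC or BDeu, the records are the only input. We ask how many of them it takes to make learning hard.

Other complexity results leave this question open. Dasgupta (1999) shows that maximizing likelihood over polytrees is hard, and Bhattacharyya et al. (2024) extend large-sample hardness to a promise problem. Ordyniak and Szeider (2013), Ganian and Korchemna (2021), and Harviainen, Sommer and Sorge (2026) obtain finer bounds when the input is an arbitrary list of local scores. We know of no earlier lower bound that takes the number of records as its parameter.

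There are two reasons to expect short datasets to be easy. First, BIC never needs more than $O(\log N)$ parents per node (de Campos and Ji, 2011). Second, a binary dataset has at most $2^N$ distinct columns, so we can merge duplicates and apply the dynamic program of Ott, Imoto and Miyano (2004). We show that this simple algorithm is optimal, including the leading constant in its upper exponent. The conclusion does not hold for every criterion. For unpenalized likelihood with three parents per node, we give an algorithm that halves that constant.

The closest result in form is by Cygan, Pilipczuk and Pilipczuk (2016), who show that a doubly exponential algorithm for edge clique cover is optimal up to the constant in the upper exponent. Our reduction treats columns as truth tables to be computed from one another, as in multi-output circuit minimization (Ilango, Loff and Oliveira, 2020). Its use of a routing network to regularize an instance is borrowed from work on short probabilistically checkable proofs (Polishchuk and Spielman, 1994). The main difficulty is that we must use $2^{N-o(N)}$ of the $2^N$ possible columns while preventing every unintended pair of them from predicting a third.

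## 2 BACKGROUND

Logarithms are to base two. A *dataset* has $N\ge2$ records over $n$ binary variables, and the *column* of a variable is its vector of $N$ values. A set $\mathbf P$ *determines* $X$ if $X$ is a function of $\mathbf P$ on the records. We negate all scores and call them *costs*. The cost of a DAG is the sum of the local costs $\mathrm{cost}(X,\mathbf{Pa}_X)$.

A *penalized-likelihood* criterion has

$$\mathrm{cost}(X,\mathbf P)=\ell(X,\mathbf P)+\lambda\,2^{|\mathbf P|},\qquad \ell(X,\mathbf P)=-\sum_{x,\mathbf p}N_{x\mathbf p}\log\frac{N_{x\mathbf p}}{N_{\mathbf p}},\tag{1}$$

where $N_{x\mathbf p}$ and $N_{\mathbf p}$ are counts. BIC, or MDL, has $\lambda=\frac12\log N$, and AIC has $\lambda=\log e$.

The *BDeu* criterion (Heckerman, Geiger and Chickering, 1995) has a fixed rational parameter $\alpha>0$. Put $\alpha'=\alpha2^{-|\mathbf P|}$. The local cost is the sum over records of $-\log\frac{\alpha'/2+i}{\alpha'+j}$, where $j$ earlier records share the current configuration of $\mathbf P$, and $i$ of those also share the value of $X$. This is a negative log marginal likelihood, so it does not depend on the order of the records.

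We call a criterion *standard* if it is one of the following:

- penalized likelihood with $\Omega(1)\le\lambda(N)\le O(\log N)$ and a parent bound $k\in\{2,3,\dots,\infty\}$;
- BDeu with no parent bound.

Implied constants may depend on the criterion. We study the following search problem, for which NP-hardness refers to Turing reductions.

**DATA-LEARN**
INSTANCE: A dataset with $n$ variables and $N$ records.
TASK: Find a DAG of minimum cost that obeys the parent bound, if there is one.

**Lemma 1** *For a standard criterion:*

*(a) If every function of $\mathbf P$ mispredicts $X$ on at least $u$ records, then $\mathrm{cost}(X,\mathbf P)\ge u$.*

*(b) The BDeu cost is at least the number of configurations of $\{X\}\cup\mathbf P$ that occur.*

*(c) If $\mathbf P$ determines $X$ and takes $s$ configurations, the BDeu cost is at most $s+s\alpha2^{-|\mathbf P|}\log(eN)$.*

*(d) If the column of $X$ has $u$ ones, then $\mathrm{cost}(X,\emptyset)=O((u+1)\log N)$.*

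**Proof:** The entropy of a bit with bias $p$ is at least $\min(p,1-p)$, so $\ell\ge u$ in (a). The BDeu cost is at least $\ell$, because a marginal likelihood cannot exceed the maximum likelihood. For (b), a record with $i=0$ contributes at least one. For (c), each configuration contributes one for its first record and at most $\sum_{j=1}^{N}\log(1+\alpha'/(2j))\le\alpha'\log(eN)$ for the others. For (d), we have $\ell\le u\log(eN)$. Under BDeu we list the zeros first and bound their cost by (c), and each one then costs $O(\log N)$. □

Parts (b) and (c) express a known tendency of BDeu to count only the configurations that occur (Steck and Jaakkola, 2002; Suzuki, 2017).

Our upper bounds count arithmetic operations on costs. For BIC and BDeu they are also bounds on bit operations, because $4^{\mathrm{cost}}$ is a rational number whose length is within the stated bounds.

**Lemma 2** *If there are $q\le2^N$ distinct columns, DATA-LEARN can be solved in time $2^{O(q)}\mathrm{poly}(n,N)$ for penalized likelihood, and in time $(n+1)^{O(q)}\mathrm{poly}(N)$ for BDeu.*

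**Proof:** We use the usual recursion

$$\mathrm{opt}(\mathbf S)=\min_{X\in\mathbf S,\ \mathbf P\subseteq\mathbf S\setminus X,\ |\mathbf P|\le k}\ \mathrm{opt}(\mathbf S\setminus X)+\mathrm{cost}(X,\mathbf P).$$

Its terms depend only on how many copies of each column the sets contain. This gives the bound for BDeu.

For penalized likelihood, fix one representative of each column. By permuting identical variables, we may assume that each representative precedes its copies in a topological order of an optimal DAG. Replacing every parent by its representative respects the order, preserves $\ell$, and enlarges no parent set. It therefore suffices to run the recursion on the representatives and let every other variable choose its best parents among them. □

The *exponential time hypothesis* (ETH) asserts that 3-SAT on $v$ variables requires time $2^{\Omega(v)}$.

**Theorem 3 (Karp, 1972; Impagliazzo, Paturi and Zane, 2001)** *VERTEX COVER is NP-hard. Under ETH it cannot be solved in time $2^{o(|V|+|E|)}$.*

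We reduce from the following form of the feedback vertex set problem.

**TWO-PERMUTATION FEEDBACK SET (2PFS)**
INSTANCE: Permutations $\pi_1,\pi_2$ of a set with $m$ elements.
TASK: Find a smallest *feedback set*, that is, a set meeting every directed cycle, loops included, of the graph with arcs $z\to\pi_1(z)$ and $z\to\pi_2(z)$.

**Lemma 4** *Deciding whether an instance of 2PFS has a feedback set of a given size is NP-hard. Under ETH it cannot be done in time $2^{o(m)}$.*

**Proof:** We adapt Karp's reduction from VERTEX COVER. Replace each vertex of degree $r\ge1$ by a directed path of $r$ entry nodes followed by $r$ exit nodes, with one of each for every incident edge. For each edge, add an arc from its exit node at each endpoint to its entry node at the other endpoint.

Every cycle passes through the last entry nodes of two adjacent vertices. Conversely, every edge yields a cycle inside the paths of its two endpoints. Hence the smallest feedback set and the smallest vertex cover have the same size.

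All in-degrees and out-degrees are at most two, and the total shortfalls from two are equal. Pair each missing out-arc, say at $y$, with a missing in-arc, say at $x$. For each pair add a new node $v$ with arcs $y\to v$, $v\to v$ and $v\to x$. The new nodes belong to every feedback set, and deleting them restores the previous graph. The result has linear size and all in-degrees and out-degrees equal to two. By Hall's theorem its arcs split into two permutations. □

**Theorem 5 (Beneš, 1964; Waksman, 1968)** *Every permutation of $\{0,1\}^L$ is a composition of $2L-1$ permutations, each of which changes at most one coordinate of every point. These can be found in time polynomial in $2^L$.*

## 3 MAIN RESULTS

Section 3.1 turns an instance of 2PFS into a dataset. Section 3.2 shows that an optimal DAG for that dataset reveals a smallest feedback set, and derives the thresholds. Section 3.3 treats the large-sample problem and unpenalized likelihood.

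### 3.1 A REDUCTION FROM 2PFS TO DATA-LEARN

Fix a standard criterion and an instance of 2PFS with $m$ elements, where $m$ is sufficiently large. We build a dataset with exactly $n$ variables and $N$ records, for any prescribed $n$ and $N$ that satisfy

$$\min(\log n,\ N)\ \ge\ \log m+c\,(\log\log m)^3,\qquad \log N\le(\log m)^2.\tag{2}$$

We choose sufficiently large constants $c_0$, $c_1$ and $c$, in that order, and set

$$L=\lceil\log m+c_1(\log\log m)^2\rceil,\qquad t=\lfloor2^L/m\rfloor,\qquad R=\lceil3c_0\log L\rceil.$$

Let $\rho=1$ if $N\le L^3$, and let $\rho=\lceil c_0\log N\rceil$ otherwise. In both cases $\rho R\ge c_0\log N$.

**Sites and colors.** A *site* is a point of $\{0,1\}^L$. Place $t$ disjoint copies of the instance on the sites, and let both permutations fix the leftover sites. From now on $\pi_1$ and $\pi_2$ denote the resulting permutations of $\{0,1\}^L$. Use Theorem 5 to write $\pi_i=\sigma_{i,2L-1}\circ\dots\circ\sigma_{i,1}$.

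Color the sites greedily so that distinct sites at Hamming distance less than $2R$ get different colors. Then split each color class by Hamming weight. This uses at most $(L+1)^{2R}$ colors and ensures the following property.

> (∗) If $y\ne z$ have the same color, then at least $R$ coordinates $h$ have $y_h=0$ and $z_h=1$.

**Core variables and links.** For each site $z$ we create the *core* variables $A_z$, $B_z$, $C_z$, $F_z$ and $W^{i,j}_z$, where $i\in\{1,2\}$ and $1\le j\le2L-1$. There are $M=(4L+2)2^L$ of them. The *role* of a core variable is its name without the subscript, and its color is the color of its site. We also write $W^{1,2L}_z$ for $A_z$ and $W^{2,2L}_z$ for $B_z$.

A *link* is an ordered pair of core variables of one of three kinds:

- *wire links* $(C_z,W^{i,1}_z)$ and $(W^{i,j}_z,W^{i,j+1}_{\sigma_{i,j}(z)})$;
- *supply links* $(F_z,F_{z^-})$ for $z\ne0$, where $z^-$ is $z$ with its last one changed to zero;
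- *faulty links* $(C_z,F_z)$.

The *displacement* of a link is the sum modulo two of its two sites. It is zero or a unit vector. Links that start at the same variable end at different roles.

The *label* of a core variable consists of its role, its color, and, for each link that starts at it, the displacement and the role and color of the other end. The labels of $A_z$, $B_z$ and $C_z$ depend only on role and color. Every other core variable starts at most one link, so there are $2^{O(R\log L)}$ labels. The two ends of a link have different labels, because they differ in role or in the weight of their sites.

**Other variables.** For each ordered pair of labels that occurs on a link, we create one *hub* variable, which is shared by all links with that pair of labels. These links all have the same kind and displacement. There are $2^{O(R\log L)}$ hubs. We add one *marker* variable $I$, and then enough *null* variables to bring the total to $n$. By (2), the number $J$ of null variables is at least $2L$.

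**Tags.** Introduce binary indeterminates $a_\gamma$ and $b_\gamma$ for each color $\gamma$. Introduce $w_\eta$ for each label $\eta$ whose role is not $A$, $B$ or $C$. Each core variable or hub $X$ receives a polynomial $f_X$ over the two-element field, called its *tag*:

- if $z$ has color $\gamma$, then $A_z$, $B_z$ and $C_z$ have tags $a_\gamma$, $b_\gamma$ and $a_\gamma b_\gamma$;
- any other core variable, with label $\eta$, has tag $w_\eta$;
- the hub of a link $(X,Y)$ has tag $f_X+f_Y$.

Core tags are monomials, and two core variables have the same tag exactly when they have the same label. Every hub tag has two terms, at least one of which is some $w_\eta$.

We need a list of assignments to the indeterminates on which any eight indeterminates take all 256 configurations. Such lists of logarithmic length are classical (Kleitman and Spencer, 1973). To construct one, repeatedly use conditional expectations to find an assignment that meets at least a $1/256$ fraction of the outstanding requirements. The list has length $O(R\log L)$. Now replace each assignment by its eight images under optionally complementing all the $a$'s, all the $b$'s, and all the $w$'s. Call the resulting list $\Omega$.

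**Records.** The dataset is given by the following table.

| Record | Copies | Core variable $X$ at site $z$ | Hub $H$ | $I$ | Null |
|---|---|---|---|---|---|
| site record $h$, for $1\le h\le L$ | $\rho$ | $z_h$ | bit $h$ of its displacement | 0 | 0 |
| tag record $\omega$, for $\omega\in\Omega$ | $\rho R$ | $f_X(\omega)$ | $f_H(\omega)$ | 0 | 0 |
| fault record | 1 | 1 | 1 if its links are faulty, else 0 | 1 | 0 |
| filler record | to reach $N$ | 0 | 0 | 0 | 0 |

There are $\rho\,(L+O(\log^3L))$ records other than filler. This is at most $N$, by (2) when $\rho=1$ and by $N>L^3$ otherwise. It is also $O(L^3)$, because $\log N\le L^2$. The construction takes time polynomial in $n$ and $N$.

### 3.2 REDUCTION PROOFS

We call $\{A_z,B_z\}$ a *designed pair* for $C_z$. If a link with hub $H$ joins $X$ and $Y$, in either order, we call $\{Y,H\}$ a designed pair for $X$. A designed pair is *sound* unless it comes from a faulty link.

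Every record satisfies $C_z=A_zB_z$. For a link, $X=Y+H$ modulo two holds on every record, except that it fails on the fault record when the link is faulty. Thus a sound pair determines its variable. Our first goal is to show that the designed pairs have no competitors.

Say that two tags *cross* if they jointly take all four values.

**Lemma 6** *Any two distinct tags cross, except for the pairs $\{a_\gamma,a_\gamma b_\gamma\}$ and $\{b_\gamma,a_\gamma b_\gamma\}$, which take three values.*

**Proof:** Tags are nonconstant, and each $w_\eta$ occurs only linearly. If some $w_\eta$ occurs in exactly one of the two tags, we can flip that tag without changing the other, so they cross. If some $w_\eta$ occurs in both, we can flip both together. Their sum is nonconstant, so again they cross. Otherwise both tags have the form $a_\gamma$, $b_\gamma$ or $a_\gamma b_\gamma$, and the claim is immediate. □

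A core tag and two other tags involve at most eight indeterminates. Every configuration that these tags can take therefore appears on the tag records.

**Lemma 7** *Let $X$ be a core variable, and let $X\notin\mathbf P$. Suppose that, on the site and tag records, $\mathbf P$ takes at most four configurations and some function $\hat X$ of $\mathbf P$ mispredicts $X$ fewer than $\rho R$ times. Then $\mathbf P$ contains a designed pair for $X$.*

**Proof:** Consider only site and tag records. A *cell* is the set of those records with a given occurring configuration of $\mathbf P$. We delete the marker and the null variables from $\mathbf P$, because they are zero here. Given the numbers of copies, $\hat X=X$ on every tag record, and $\hat X\ne X$ for fewer than $R$ of the $L$ site coordinates. In particular, $\mathbf P$ is not empty.

*Step 1: no member of $\mathbf P$ has tag $f_X$.* Suppose that $Y\in\mathbf P$ does. Then $Y$ has the role and color of $X$ and a different site. The pair $(Y,\hat X)$ takes the values $00$ and $11$ on tag records. By (∗), it takes $01$ and $10$ on site records. Hence there are exactly four cells, indexed by these values, and the tag records lie in only two of them. By Lemma 6, every member of $\mathbf P$ has tag $f_X$.

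Because there are four cells, $\mathbf P$ has a second member $Y'$. It agrees with $Y$ on the cells $00$ and $11$. By (∗), $(Y,Y')$ takes both of the values $01$ and $10$, which forces $Y'=\hat X$ on the other two cells as well. So the sites of $Y'$ and $X$ differ in fewer than $R$ coordinates, contradicting (∗).

*Step 2: identifying the tags.* There are $Y,Y'\in\mathbf P$, possibly equal, whose values determine the cell of every tag record. If two members have crossing tags, we take those. Otherwise Lemma 6 shows that at most two distinct tags occur in $\mathbf P$, and we take one member for each.

Write $f=f_Y$ and $g=f_{Y'}$. Then $f_X$ is a Boolean function of $f$ and $g$ on the tag records, and hence identically. All tags vanish at the zero assignment, and $f_X\notin\{0,f,g\}$ by Step 1. Therefore $f\ne g$, and $f_X$ is one of

$$f+g,\qquad fg,\qquad f+fg,\qquad g+fg,\qquad f+g+fg.$$

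In the last four cases $f_X$ crosses neither $f$ nor $g$. Lemma 6 then gives $f_X=a_\gamma b_\gamma$ and $\{f,g\}=\{a_\gamma,b_\gamma\}$ for some $\gamma$. In the first case, counting terms shows that one of the two variables, say $Y$, is a core variable, and that $Y'$ is a hub with tag $f_X+f_Y$.

In either case $f$ and $g$ cross. So the four cells are those of $(Y,Y')$, and each contains a tag record. Consequently $\hat X=YY'$ or $\hat X=Y+Y'$, respectively, holds on the site records too.

*Step 3: identifying the sites.* In the product case, $X=C_z$ and $\{Y,Y'\}=\{A_y,B_{y'}\}$, where $y$, $y'$ and $z$ have the same color. If $y\ne z$ or $y'\ne z$, then (∗) gives $R$ mispredicted coordinates. So the pair is $\{A_z,B_z\}$.

In the sum case, $Y'$ is the hub of some link $(U',V')$ whose ends have the labels of $X$ and $Y$ in some order. Write $\{X,Y\}=\{U,V\}$, where $U$ has the label of $U'$ and $V$ has the label of $V'$. By the definition of labels, $U$ starts a link $(U,V^*)$ with the displacement of $(U',V')$, and $V^*$ has the role and color of $V$.

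On site records, therefore, $V^*=U+Y'$. The equation $V=U+Y'$ fails in fewer than $R$ coordinates, so (∗) gives $V^*=V$. Thus $(U,V)$ is a link with hub $Y'$, and $\{Y,Y'\}$ is a designed pair for $X$. □

We next compute the price of a faulty link. Let $H$ be the hub of $(C_z,F_z)$. The configuration $F_z=H=1$ occurs on no site or filler record. It occurs on exactly $s=\frac38\rho R|\Omega|$ tag records, all with $C_z=0$, and on the fault record, where $C_z=1$. The other three configurations determine $C_z$. Hence

$$\ell(C_z,\{F_z,H\})=\Phi,\qquad\text{where }\ \Phi=\log(s+1)+s\log(1+1/s).$$

This value is the same for all $z$, and $2\le\Phi\le\log(eN)$. Define three quantities as follows.

| Criterion | $\beta_0$ | $\beta$ | $\delta$ |
|---|---|---|---|
| penalized likelihood, $k=2$ | $\lambda$ | $4\lambda$ | $\Phi$ |
| penalized likelihood, $k\ge3$ | $\lambda$ | $4\lambda$ | $\min(\Phi,4\lambda)$ |
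| BDeu | 1 | 4 | 1 |

In each case $\delta=\Omega(1)$. We choose $c_0$ so that $\beta+\delta\le c_0\log N$, and hence $\beta+\delta\le\rho R$.

**Corollary 8** *Every core variable costs at least $\beta$ with any permitted parent set. If its role is not $F$ and its parents contain no sound pair for it, then it costs at least $\beta+\delta$.*

**Proof:** Let $\mathbf P$ be the parents of $X$. If $\mathbf P$ takes at least five configurations, then $|\mathbf P|\ge3$. The cost is then at least $8\lambda$ for penalized likelihood and at least 5 for BDeu, as required. If every function of $\mathbf P$ makes at least $\rho R$ errors, Lemma 1(a) gives cost at least $\beta+\delta$.

Otherwise $\mathbf P$ contains a designed pair, by Lemma 7. That pair takes four configurations, so the cost is at least $\beta$. Under the additional hypothesis, $X=C_z$ and the pair is $\{F_z,H\}$. The penalized cost is then $4\lambda+\Phi$ if $|\mathbf P|=2$, and at least $8\lambda$ otherwise. The BDeu cost is at least 5, because $(C_z,F_z,H)$ takes five configurations. □

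Let $\Lambda=\beta M+\beta_0J$. The *net* of a site $z$ is the set of variables reachable from $C_z$ by wire links. It consists of two paths from $C_z$, which end at $A_{\pi_1(z)}$ and $B_{\pi_2(z)}$. Because each $\sigma_{i,j}$ is a permutation, the nets partition the core variables whose role is not $F$.

**Theorem 9** *If $S$ is a feedback set for $\pi_1,\pi_2$, then some permitted DAG has cost at most $\Lambda+\delta|S|+E$, where $E=2^{O(\log^2L)}$.*

**Proof:** Give no parents to the hubs, the marker and $F_0$. By Lemma 1(d) each of these costs $O(L^5)$, for a total of $2^{O(\log^2L)}$. Assign the other core variables their parents as follows.

- For $z\ne0$, $F_z$ receives $F_{z^-}$ and the hub of their link.
- The second end of each wire link receives the first end and the hub.
- For $z\notin S$, $C_z$ receives $A_z$ and $B_z$.
- For $z\in S$, $C_z$ receives $F_z$ and the hub of their link. It also receives $I$ if the criterion is BDeu, or if $k\ge3$ and $4\lambda<\Phi$.

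A directed cycle would have to pass from net to net along a cycle of the 2PFS graph that avoids $S$. So the graph is acyclic. When $I$ is used it isolates the fault record, so the three parents determine $C_z$ and take five configurations.

For penalized likelihood, give the null variables no parents, at cost $\beta_0$ each. Each $C_z$ with $z\in S$ costs $\beta+\delta$, and every other core variable except $F_0$ costs $\beta$.

For BDeu, put a complete DAG on the null variables, and add all of them as parents of every core variable except $F_0$. This creates no new occurring configurations. By Lemma 1(c), the null variables cost at most $J+O(\log N)$ in total. Each core variable other than $F_0$ exceeds its target, $\beta$ or $\beta+\delta$, by $O(2^{-J}\log N)$. Because $J\ge2L$, these excesses sum to $O(1)$. □

**Theorem 10** *From any permitted DAG $\mathcal G$ we can compute in polynomial time a feedback set $S$ such that the cost of $\mathcal G$ is at least $\Lambda+\delta|S|$.*

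**Proof:** Put $z$ in $S$ if some variable in its net has no sound pair among its parents. All local costs are nonnegative, and each null variable costs at least $\beta_0$. The nets are disjoint, so the cost bound follows from Corollary 8.

Fix a topological order of $\mathcal G$, and let $\tau(z)$ be the first position occupied by the net of $z$. Suppose that $z\notin S$. The variable at position $\tau(z)$ has a sound pair among its parents. That pair cannot come from a wire link, whose other end would lie earlier in the same net. So the variable is $C_z$, and $A_z$ and $B_z$ precede it.

These two variables lie in the nets of $\pi_1^{-1}(z)$ and $\pi_2^{-1}(z)$. Hence $\tau(y)<\tau(z)$ for every arc $y\to z$ with $z\notin S$, and no cycle avoids $S$. □

We can now prove the main result.

**Theorem 11** *Fix a standard criterion. For any $n$ and $N$ satisfying (2), an instance of 2PFS with $m$ elements can be solved in time $\mathrm{poly}(n,N)$ with one call to DATA-LEARN on $n$ variables and $N$ records. Consequently there is a constant $c'$ such that, under ETH, DATA-LEARN cannot be solved in time*

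$$2^{2^{N-c'\log^3N}}\,\mathrm{poly}(n).$$

**Proof:** Let $\mu$ be the size of a smallest feedback set for $\pi_1,\pi_2$. By Theorems 9 and 10, an optimal DAG yields a feedback set $S$ with $|S|\le\mu+E/\delta$. The bound on $E$ as a function of $L$ does not involve $c_1$, and $\log L\le\log\log m+1$ for large $m$. We may therefore choose $c_1$ so that $t>E/\delta$.

Then $|S|<\mu+t$. The set $S$ contains all leftover sites and restricts to a feedback set on each of the $t$ copies. At least one of these restrictions must be of minimum size, and we return the smallest.

For the last claim, take $N=\lceil\log m+c(\log\log m)^3\rceil$ and $n=2^N$. With $c'=c+1$, the stated running time is $2^{o(m)}$, contradicting Lemma 4. □

**Corollary 12** *Let $N(n)$ be computable in time polynomial in $n$. Consider DATA-LEARN for BIC on datasets with exactly $N(n)$ records, and let $\epsilon>0$.*

1. *If $N(n)\le\log\log n+O(1)$, the problem is solvable in polynomial time.*
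2. *If $(1+\epsilon)\log\log n\le N(n)=o(\log n)$, then under ETH it is neither solvable in polynomial time nor NP-hard.*
3. *If $\epsilon\log n\le N(n)\le n^{O(1)}$, it is NP-hard.*

*Parts 2 and 3 also hold for BDeu.*

**Proof:** Part 1 follows from Lemma 2. In part 2, Lemma 2 gives time $2^{n^{o(1)}}$, so NP-hardness would contradict ETH. Next let $\theta=1/(1+\epsilon/2)$ and $n=2^{\lceil m^\theta\rceil}$. Then $n$ and $N(n)$ satisfy (2) for large $m$. By Theorem 11, a polynomial-time algorithm would solve 2PFS in time $2^{O(m^\theta)}$, again contradicting ETH. For part 3, apply Theorem 11 with $n=m^r$, where $r=\lceil\max(2,2/\epsilon)\rceil$. □

### 3.3 EXTENSIONS

The problem LEARN of Chickering et al. (2003) asks whether a distribution $p$ can be represented exactly by a DAG with at most $d$ parameters. For binary variables the number of parameters is $\sum_X2^{|\mathbf{Pa}_X|}$. They prove hardness with inference and information oracles that accept only constant-size sets of variables. If $p$ is an explicit list of records, all three of their oracles can be implemented in polynomial time for sets of any size. The next theorem therefore removes that restriction.

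**Theorem 13** *LEARN is NP-hard when $p$ is the empirical distribution of $N=\log n+O(\log\log n)$ given records over $n$ binary variables. For some constant $c'$, under ETH it cannot be solved on empirical distributions in time $2^{2^N/N^{c'}}\mathrm{poly}(n)$.*

**Proof:** Use the construction with $R=\rho=1$, no null variables, no filler, and $L=\lceil\log m+c_1\log\log m\rceil$. Before choosing $\Omega$, add $\lceil\log L\rceil$ *index* variables. Each is treated as a core variable with a role of its own and no links. Choose their sites so that together they distinguish the $L$ site records.

The proofs of Lemmas 6 and 7 apply unchanged. There are now $L^{O(1)}$ hubs, and $N=L+O(\log L)$. Let $M$ count the original core variables, and let $\mu$ be the size of a smallest feedback set.

Suppose that $\mathcal G$ represents $p$, and fix a topological order. A variable that is not determined by its parents is not determined by its predecessors either. Appending it to its predecessors therefore increases the number of occurring configurations, so there are fewer than $N$ such variables. By Lemma 7, every other core variable has at least two parents, and it has at least three unless they form a sound pair. The feedback set in the proof of Theorem 10 now shows that $\mathcal G$ has at least $4M+4\mu-8N$ parameters.

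Conversely, call the hubs, the index variables, $I$ and $F_0$ *auxiliary*. Let $\mathbf Q$ start as the set of index variables. While some auxiliary variable is not determined by $\mathbf Q$, add it to $\mathbf Q$. The number of configurations starts at $L$ or more and rises at each step, so $|\mathbf Q|\le\lceil\log L\rceil+N-L=O(\log L)$.

Put a complete DAG on $\mathbf Q$, and give every other auxiliary variable the parents $\mathbf Q$. Connect the remaining variables as in Theorem 9, using a smallest feedback set $S$ and giving $C_z$ the parent $I$ for each $z\in S$. Every variable outside $\mathbf Q$ is determined by its parents, so this DAG represents $p$. It has at most $4M+4\mu+L^{O(1)}$ parameters.

If the original instance has optimum $\mu_0$, then $\mu=t\mu_0+2^L-tm$. For large $c_1$, both error terms above are less than $t$. Hence $\mu_0\le\kappa$ exactly when LEARN accepts the bound

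$$d=4M+4(t\kappa+2^L-tm)+t.$$

Because $m=2^N/N^{O(1)}$, both claims follow from Lemma 4. □

Finally we remove the penalty. The next result shows that the constant in Theorem 11 depends on more than the number of possible columns.

**Theorem 14** *Let $\lambda=0$ in (1), and fix a finite parent bound $k$. For $k=2$, Theorem 11 remains true. For $k\ge3$, DATA-LEARN can be solved in time $2^{O(N2^{N/j})}\mathrm{poly}(n)$, where $j=\lfloor(k+1)/2\rfloor\ge2$.*

**Proof:** We used the lower bound on $\lambda$ only to obtain $\delta=\Omega(1)$. For $k=2$ we have $\delta=\Phi\ge2$ regardless of $\lambda$.

For $k\ge3$, fix an optimal DAG and a topological order. Each variable has a best parent set among its predecessors. Let $X_1,\dots,X_s$ be the variables of positive cost, in order. No nonempty set of at most $k+1$ of their columns sums to zero modulo two, because its last member could then have cost zero. The sums of their $j$-element subsets are therefore distinct. Thus $\binom sj\le2^N$, and $s\le j2^{N/j}$.

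Try every sequence of at most this many columns, and build a DAG for each by alternating two steps:

1. While possible, place a variable that is determined by at most $k$ placed variables, at cost zero.
2. Place an unplaced variable that has the next column of the sequence, if there is one. Give it its best parents among the placed variables.

Begin and end with step 1, and keep the cheapest result that places all variables. For the sequence of columns of $X_1,\dots,X_s$, induction shows that all predecessors of $X_i$ are placed before the $i$th execution of step 2. That execution therefore costs no more than $X_i$ does in the optimal DAG. All variables are placed at the end, so the result is optimal. □

## 4 CONCLUSION

We have shown how the difficulty of learning depends on the size of the data when the data is the only input. Under ETH, optimizing BIC is polynomial up to about $\log\log n$ records, has intermediate complexity from there to $o(\log n)$, and is NP-hard from $\Omega(\log n)$ onward. In the worst case, a short dataset offers essentially no advantage beyond forcing columns to coincide.

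Some gaps remain. Our bounds for BIC differ by $O(\log^3N)$ in the upper exponent. The proof for BDeu uses large parent sets, so it does not cover BDeu with a fixed parent bound. For unpenalized likelihood with $k\ge3$, we do not know the best constant in the upper exponent.

Our datasets are also built from exact logical relations. It would be useful to know whether the same thresholds hold for records drawn at random from a network whose probabilities are bounded away from zero.
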